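# Sigmoidal Mean-Field Networks with One Hidden Layer Are Universal in Probability, at Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorised Gaussian distributions over single hidden layer ReLU networks can fail to express increased uncertainty between clusters of data, and the known universality theorem for predictive variances uses a second hidden layer. We prove that with a sigmoidal activation, such as tanh, one hidden layer is enough. On a cube, a factorised Gaussian network can approximate any continuous predictive mean and, outside a set of arbitrarily small volume, any continuous predictive variance. We then determine the price. Let the inputs have dimension at least two and a bounded, compactly supported density that surrounds an empty ball. For every activation, a network of width $M$ that is uncertain on half of the ball must be comparably uncertain on a fraction at least $c/\log(2M)$ of the data. Sigmoidal networks attain this rate, so they need exactly $\exp(\Theta(1/\varepsilon))$ neurons to reduce the fraction to $\varepsilon$. With two sigmoidal layers a fixed width suffices, and with one convex non-decreasing layer no width does. The proofs reduce in-between uncertainty to a Kakeya problem for slabs. All results concern what the approximating family can express, not what inference selects.

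## 1 Introduction

A Bayesian neural network (BNN) is often used to decide when not to trust a prediction: an input is referred to an expert if its predictive variance is large. Such a rule should refer inputs that fall in gaps in the training distribution, and it should rarely refer ordinary inputs. This asks for *in-between uncertainty* [13], but only with high probability over the input.

Foong, Burt, Li and Turner [11, 12] showed that this can be impossible for a single hidden layer ReLU network with a factorised Gaussian distribution. Along certain line segments, the variance at an interior point is at most the sum of the variances at the ends. They also showed that two hidden layers can approximate any continuous mean and variance functions; see also [10]. The same failure was observed for tanh networks in [13], whose authors point out that their convexity argument does not cover that case. Other work studies the distribution chosen by variational inference in very wide networks [3]. This leaves a basic question about the family itself. Is the obstruction caused by the activation, or by having one hidden layer of independent neurons?

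We show that both play a part, and we measure each. For convex non-decreasing activations the obstruction holds at every width. For sigmoidal activations it can be overcome, to the point that the family is universal in probability. But when the data surround the gap, no activation can overcome it with fewer than exponentially many neurons. This gives an exponential depth separation for uncertainty already in two input dimensions. By contrast, the usual separations between one and two hidden layers are driven by a growing dimension [8].

The reason is geometric. Variances of independent neurons add and cannot cancel. A neuron that is uncertain at a point is also uncertain along a ray from that point, and the ray must cross the data. One might conclude that much of the data must then have high variance, just as one shallow layer cannot produce localised functions [2]. However, rays can overlap heavily in the data region while still reaching every point of the gap. This is the phenomenon behind Kakeya and Nikodym sets.

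The geometric tools have a long history, and we use them as follows. Davies [6] and Falconer [9] proved qualitative theorems on covering sets efficiently by lines and on prescribing projections. Our construction adapts the digit expansions of Sawyer [16] and Keich [15] to hyperplanes, with control of the covering density. Our lower bound uses Katz's directional maximal inequality [14], which extends work of Córdoba [4]. To our knowledge, the connection with predictive variance, the universality theorem and the sharp width are new.

## 2 Theoretical Results

Throughout, $D\ge2$. A single hidden layer network of width $M$ with Borel activation $\phi$ is

$$f(\mathbf x)=b+\sum_{i=1}^M w_i\,\phi(\mathbf u_i\cdot\mathbf x+v_i),\qquad \mathbf x\in\mathbb R^D .$$

We call it a *mean-field network* if its weights and biases are independent Gaussians with positive variances. We assume that each summand has finite variance, and write $V(\mathbf x)=\mathrm{Var}[f(\mathbf x)]$. An activation is *sigmoidal* if it is continuous and has distinct finite limits at $\pm\infty$. Examples are tanh, the logistic function, erf and ReLU6.

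**Theorem 1 (Universality in probability).** *Let $\phi$ be sigmoidal, let $K\subset\mathbb R^D$ be a closed cube, and let $g:K\to\mathbb R$ and $h:K\to[0,\infty)$ be continuous. For every $\varepsilon\in(0,1)$ there is a mean-field network such that*

$$\sup_{\mathbf x\in K}|\mathbb E[f(\mathbf x)]-g(\mathbf x)|\le\varepsilon\qquad\text{and}\qquad \mathrm{vol}\{\mathbf x\in K:|V(\mathbf x)-h(\mathbf x)|>\varepsilon\}\le\varepsilon .$$

*If $h$ is Lipschitz, it suffices to add $\exp(C\varepsilon^{-(3D+2)})$ neurons to a deterministic network that approximates $g$ within $\varepsilon/2$. Here $C$ depends only on $K$ and $h$.*

The next results show that neither the exceptional set nor the exponential width can be avoided. Let $P$ be the distribution of the inputs and let $G$, the *gap*, be a closed ball of positive radius. We say that $P$ *surrounds* $G$ if there are a bounded Borel set $S$ and constants $p_0,\lambda>0$ such that:

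i. $P$ has a density that is at least $p_0$ on $S$.

ii. Every ray starting in $G$ meets $S$ in a set of length at least $\lambda$.

**Theorem 2 (Lower bound for every activation).** *Suppose that $P$ surrounds $G$. There is $c>0$, depending only on $P$ and $G$, with the following property. For any activation and any mean-field network of width $M$ with $V\ge1$ on at least half the volume of $G$,*

$$P(V\ge c)\ \ge\ \frac{c}{\log(2M)}\qquad\text{and}\qquad \int V\,dP\ \ge\ c .$$

There is no restriction on the size of the weights or on the smoothness of $\phi$. The level 1 is only a normalisation, since the output layer can be rescaled.

**Theorem 3 (Matching upper bound).** *Suppose that $P$ has a bounded density whose support is compact and disjoint from $G$. There is $C$, depending only on $P$ and $G$, with the following property. For every sigmoidal $\phi$, every $M\ge1$ and every $\eta>0$, there is a mean-field network of width $M$ and mean zero such that*

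$$V\ge1\ \text{ on all of }G\qquad\text{and}\qquad P(V>\eta)\ \le\ \frac{C}{\log(2M)} .$$

Together, theorems 2 and 3 give the exact order of the logarithm of the width.

**Corollary 1.** *Assume the hypotheses of both theorems, let $\phi$ be sigmoidal and fix $\eta\in(0,c)$. The smallest width of a mean-field network with $V\ge1$ on $G$ and $P(V>\eta)\le\varepsilon$ is $\exp(\Theta(1/\varepsilon))$ as $\varepsilon\to0$.*

Theorem 2 also applies to the problem in theorem 1. Take a Lipschitz $h$ that equals 2 on a ball and 0 on a shell around it, and let $P$ be uniform on the shell. For small $\varepsilon$, approximating $h$ as in theorem 1 then requires $\exp(c'/\varepsilon)$ neurons, whatever the activation.

Finally, theorems 1 and 3 fail for ReLU, leaky ReLU, softplus and the standard ELU.

**Theorem 4 (Convex activations).** *Suppose that $P$ surrounds $G$. There is $c>0$, depending only on $P$ and $G$, with the following property. If $\phi$ is convex and non-decreasing, then every mean-field network with $V\ge1$ at some point of $G$ satisfies $P(V\ge c)\ge c$, regardless of its width.*

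Theorems 2 and 4 hold for a larger class of distributions, which includes MC dropout on the hidden units. It is described in appendix A.

## 3 Illustrative Examples

Let $D=2$, let $P$ be uniform on the ring $2\le|\mathbf x|\le3$, and let $G$ be the unit disc. We require $V\ge1$ on the disc, fix a small $\eta>0$, and refer every input with $V>\eta$. The smallest possible rate of referrals among inputs drawn from $P$ is as follows.

| Mean-field network | Smallest referral rate on the data |
|---|---|
| One hidden layer, convex non-decreasing activation | bounded below at every width |
| One hidden layer, any activation | at least $c/\log(2M)$ |
| One hidden layer, sigmoidal activation | $\Theta(1/\log(2M))$ |
| Two hidden layers, sigmoidal activation | arbitrarily small at a fixed width (appendix D) |

To see how the third row arises, consider a steep tanh neuron with an uncertain bias. Its variance is concentrated on a strip, and every strip through the disc crosses the ring. We cover each small square in the disc by $2^N$ thin strips indexed by strings of $N$ binary digits. Strips that share their first $k$ digits are made to converge at a distance that depends on $k$. Every distance at which there are data is served by some $k$, so the union of the strips meets the ring in area $O(1/N)$. The variance on this small set is very large, as the second inequality in theorem 2 requires.

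The data need not form a connected ring. Finitely many separated clusters surround $G$ if together they block every ray with a positive thickness. Some such condition is necessary. If $G$ lies in a strip, and the strip of twice the width misses the data, then two tanh neurons already give in-between uncertainty (see the end of appendix B.4). This is the case for two small clusters on either side of a small gap.

## 4 Discussion

For data that surround a gap, the expressiveness of a shallow mean-field network depends on how its errors are scored. If they are scored by their probability, sigmoidal networks are universal. If they are scored by their mean, the second inequality in theorem 2 applies to every activation and width. The expected Gaussian log-likelihood penalises the mean of $V$, so our constructions give no reason to expect variational inference to find in-between uncertainty. The lower bounds, on the other hand, apply to every inference method that uses this family.

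The exponential cost comes from combining independence with a single hidden layer. Appendix D shows that, for sigmoidal activations, it disappears if we add a second hidden layer or allow a rank-one covariance in the output layer.

Several questions remain. Corollary 1 is sharp, but for general Lipschitz targets we have not matched the powers of $1/\varepsilon$ in the upper and lower bounds. We have not optimised the dependence of the constants on $D$. For activations that are neither sigmoidal nor convex and non-decreasing, such as GELU, we prove only theorem 2. Our bounds concern the size of the variance, and say nothing about how it ranks inputs.

## A General Statement of the Lower Bounds

Call a network *factorised* if all its parameters are independent, the input weights $u_{i,d}$ and biases $v_i$ are Gaussian (possibly with variance zero), and $b$ and each summand of $f$ have finite variance. The laws of $w_i$ and $b$ are otherwise arbitrary. This class contains all mean-field networks. It also contains MC dropout on the hidden units, but not dropout on the inputs. We prove theorems 2 and 4 for all factorised networks.

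As in [11], independence gives

$$V=\mathrm{Var}[b]+\sum_{i=1}^M V_i,\qquad V_i(\mathbf x)=\mathrm{Var}[w_i\phi(a_i(\mathbf x))],\tag{1}$$

where $a_i(\mathbf x)=\mathbf u_i\cdot\mathbf x+v_i$. This pre-activation is Gaussian, with affine mean $\mu_i(\mathbf x)$ and variance

$$\sigma_i(\mathbf x)^2=\mathrm{Var}[v_i]+\sum_d\mathrm{Var}[u_{i,d}]\,x_d^2 .$$

The function $\sigma_i$ is convex. We write $|A|$ for the Lebesgue measure of a set $A$, and $B_T$ for the closed Euclidean ball of radius $T$ about the origin.

Theorem 2 follows from an inequality that allows any part $E$ of the data region to be ignored, at the cost of ignoring a part of the gap that is only logarithmically larger.

**Proposition 1.** *Let $S,G\subset B_T$ be Borel sets, and suppose that every ray starting in $G$ and parallel to the $(x_1,x_2)$-plane meets $S$ in length at least $\lambda>0$. For $0<\tau\le T$, put $G_\tau=\{\mathbf x\in G:|x_1|,|x_2|\ge\tau\}$. For every factorised network of width $M$ and every Borel $E\subset S$, there is a Borel set $E^*$ with*

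$$|E^*|\le 16C_*\Big(\frac T\lambda\Big)^2\log(2M)\,|E|\qquad\text{and}\qquad\int_{G_\tau\setminus E^*}V\ \le\ \frac{4T^2}{\tau\lambda}\int_{S\setminus E}V .\tag{2}$$

*Here $C_*$ is the absolute constant of lemma 2.*

## B Proof of Theorems

Lemmas 1 and 2 give proposition 1 and hence theorem 2. Lemma 3 turns slabs into neurons, and lemma 4 supplies the slabs for theorems 1 and 3. Lemma 5 gives theorem 4. Lemma 2 is a published result, and the others are proved in appendix C.

### B.1 Preliminary Lemmas

**Lemma 1.** *In a factorised network, let $\mathbf e$ be a unit vector in the $(x_1,x_2)$-plane that is orthogonal to $\mathbb E[\mathbf u_i]$. Let $0<\tau\le T$, and let $\mathbf x$ satisfy $|x_1|,|x_2|\ge\tau$. On at least one of the two rays from $\mathbf x$ in the directions $\pm\mathbf e$, every point $\mathbf x'\in B_T$ satisfies $V_i(\mathbf x)\le(T/\tau)V_i(\mathbf x')$.*

**Lemma 2 (Katz [14]; see also [7]).** *There is an absolute constant $C_*$ such that, for any unit vectors $\mathbf e_1,\dots,\mathbf e_M\in\mathbb R^2$ and any $F\in L^2(\mathbb R^2)$,*

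$$\int_{\mathbb R^2}\Big(\max_{i\le M}\int_{-1}^1|F(\mathbf x+s\mathbf e_i)|\,ds\Big)^2d\mathbf x\ \le\ C_*\log(2M)\int_{\mathbb R^2}|F|^2 .$$

Let $\Phi$ be the standard Gaussian CDF and put $\psi=\Phi(1-\Phi)$. The function $\psi$ is even, decreases on $[0,\infty)$ and has Gaussian tails.

**Lemma 3.** *Let $\phi$ be sigmoidal, $\ell$ affine, $A>0$, $\eta>0$ and $K$ compact. There is a pair of neurons, with independent Gaussian parameters of positive variance, whose sum has mean zero and has variance within $\eta$ of $A\psi(\ell(\mathbf x))$ for all $\mathbf x\in K$.*

For the next lemma write $\mathbf x=(\mathbf t,y)\in\mathbb R^{D-1}\times\mathbb R$. A *slab* of half-thickness $\delta$ is a set $\{|y-L(\mathbf t)|\le\delta\}$ with $L$ affine. Its *double* is $\{|y-L(\mathbf t)|\le2\delta\}$. The *section* of a set at $\mathbf t$ consists of those $y$ for which $(\mathbf t,y)$ is in the set.

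Let $n\ge2$, $N=4(D-1)n$ and $C_D=34e^{4(D-1)}$. A *slab system of order $n$* is a family of $2^N$ slabs of a common half-thickness with the following two properties.

(a) If $|\mathbf t|_\infty\le1$, the section at $\mathbf t$ of every doubled slab lies in $[-8,8]$.

(b) If $1\le|\mathbf t|_\infty\le T$, the section at $\mathbf t$ of the union of the doubled slabs has length at most $C_DT/n$.

**Lemma 4.** *Let $n\ge2$.*

*i. There is a slab system of order $n$ that covers the cube $\{|\mathbf x|_\infty\le1/2\}$.*

*ii. For each $\theta\in(0,1)$ there is a slab system of order $n$ such that, whenever $|\mathbf t|_\infty\le\theta$, the sections of its slabs at $\mathbf t$ have disjoint interiors and total length*

$$m=2\Big(\frac{1-\theta}{1+\theta}\Big)^{2(D-1)} .$$

For $0<\tau\le T$, say that a function $F\ge0$ has the *half-space property* if the following holds. For each $\mathbf x\in B_T$ there is a closed half-space with $\mathbf x$ on its boundary, such that $F(\mathbf x)\le(T/\tau)^2F(\mathbf x')$ for all $\mathbf x'$ in that half-space with $\min_d|x_d'|\ge\tau$.

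**Lemma 5.** *Let $\phi$ be convex and non-decreasing, and let $0<\tau\le T$. For every factorised network there is a function $\tilde V$ with $V\le\tilde V\le2V$ that is an integral, against a non-negative measure, of functions with the half-space property.*

### B.2 Proof of Theorem 1

*Proof.* By rescaling the output we may assume $h\le1$. Fix $\eta\in(0,1)$, which will be a constant multiple of $\varepsilon$. We first approximate $h$ by a non-negative combination of slab indicators, and then replace the indicators by neurons.

**Step 1: slabs.** Choose coordinates, by translating and dilating, in which $K=[0,T]^D$ for an even integer $T$. Take $T$ so large that $|h(\mathbf x)-h(\mathbf x')|\le\eta$ whenever $|\mathbf x-\mathbf x'|_\infty\le8$. Extend $h$ in the $y$ direction by clipping $y$ to $[0,T]$. Put $I=[-8,T+8]$ and $\theta=1-\eta/D$, let $m$ be as in lemma 4, and set

$$J=\Big\lceil\frac{|I|}{m\eta^3}\Big\rceil,\qquad n=\Big\lceil\frac{C_DJT^{D-1}}{\eta}\Big\rceil .$$

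Note that $m$ does not depend on $n$. Let $\chi$ be the sum of the indicators of the slabs given by lemma 4.ii.

Tile $[0,T]^{D-1}$ by cubes of side 2. For each centre $\mathbf z$, draw $Y_{\mathbf z,1},\dots,Y_{\mathbf z,J}$ independently and uniformly from $I$. Define

$$W(\mathbf t,y)=\frac{|I|}{Jm}\sum_{\mathbf z}\sum_{j=1}^J h(\mathbf z,Y_{\mathbf z,j})\,\chi(\mathbf t-\mathbf z,\;y-Y_{\mathbf z,j}).$$

Fix $(\mathbf t,y)\in K$ with $|\mathbf t-\mathbf z|_\infty\le\theta$ for some centre $\mathbf z$. This excludes a fraction $1-\theta^{D-1}\le\eta$ of $K$.

Every other centre $\mathbf z'$ satisfies $1\le|\mathbf t-\mathbf z'|_\infty\le T$. By (b), each term belonging to $\mathbf z'$ is non-zero with probability at most $C_DT/(n|I|)\le C_D/n$. There are at most $JT^{D-1}$ such terms, so they all vanish with probability at least $1-\eta$.

By (a) and lemma 4.ii, the variables $\chi(\mathbf t-\mathbf z,y-Y_{\mathbf z,j})$ are independent Bernoulli variables with mean $m/|I|$. Their sum, multiplied by $|I|/(Jm)$, has mean 1 and variance at most $|I|/(Jm)\le\eta^3$. By Chebyshev's inequality it is within $\eta$ of 1 with probability at least $1-\eta$. Whenever one of these variables is non-zero, (a) gives $|y-Y_{\mathbf z,j}|\le8$, and so $|h(\mathbf z,Y_{\mathbf z,j})-h(\mathbf t,y)|\le\eta$.

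Hence, with probability at least $1-2\eta$,

$$|W(\mathbf t,y)-h(\mathbf t,y)|\le\eta(1+\eta)+\eta\le3\eta .$$

By Fubini's theorem, there is a choice of the $Y_{\mathbf z,j}$ for which $|W-h|\le3\eta$ outside a fraction $3\eta$ of $K$. Fix this choice.

**Step 2: smoothing.** For $\beta\in(0,1)$ let $k_\beta(s)=\psi(s/\beta)/(\beta\int\psi)$. The convolution $1_{[-1,1]}*k_\beta$ is within $O(\beta)$ of $1_{[-1,1]}$ in $L^1(\mathbb R)$. Replace the convolution integral by a Riemann sum of mesh at most $\beta^2$. This adds an $L^1$ error of at most $2\beta^2\|k_\beta'\|_1=O(\beta)$. Thus $1_{[-1,1]}$ is within $O(\beta)$ in $L^1$ of a non-negative combination of $O(\beta^{-2})$ translates of $\psi(\cdot/\beta)$.

Make this replacement in every slab indicator in $W$, and call the result $\tilde W$. If $\delta$ is the half-thickness, each indicator changes by $O(T^{D-1}\delta\beta)$ in $L^1(K)$. Since $2^N\delta=m/2$ and $|I|\le9T$,

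$$\frac1{|K|}\int_K|W-\tilde W|\ \le\ \frac1{T^D}\cdot\frac{|I|}{Jm}\cdot JT^{D-1}\cdot2^N\cdot O(T^{D-1}\delta\beta)\ =\ O(T^{D-1}\beta).$$

Take $\beta$ to be a small constant multiple of $\eta^2/T^{D-1}$. By Markov's inequality, $|W-\tilde W|\le\eta$ outside a fraction $\eta$ of $K$.

**Step 3: neurons.** In the original coordinates, $\tilde W$ is a finite sum of terms $A\psi(\ell(\mathbf x))$ with $A>0$ and $\ell$ affine. Apply lemma 3 to each term. By (1), this gives a network of mean zero whose variance is uniformly within $\eta$ of $\tilde W$ on $K$.

By Cybenko's theorem [5], deterministic networks with a continuous sigmoidal activation are uniformly dense in $C(K)$. Add one that approximates $g$ within $\varepsilon/2$, and give its parameters, including the output bias, small positive variances. Since $\phi$ is bounded and uniformly continuous, these variances can be chosen so that the mean is within $\varepsilon$ of $g$ and $V$ increases by at most $\eta$ on $K$. Then $|V-h|\le6\eta$ outside a fraction $4\eta$ of $K$. Taking $\eta$ to be a small enough multiple of $\varepsilon$ proves the first claim.

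If $h$ is Lipschitz we can take $T=O(\eta^{-1})$. Also $1/m=O(\eta^{-2(D-1)})$. Hence $J=O(\eta^{-(2D+2)})$ and $n=O(\eta^{-(3D+2)})$. The number of neurons used for the variance is $O(JT^{D-1}\beta^{-2}2^{4(D-1)n})=\exp(O(\eta^{-(3D+2)}))$. ∎

### B.3 Proof of Theorem 2

*Proof of proposition 1.* For each neuron choose a unit vector $\mathbf e_i$ in the $(x_1,x_2)$-plane orthogonal to $\mathbb E[\mathbf u_i]$. Define

$$E^*=\Big\{\mathbf x:\ \max_{i\le M}\int_{-2T}^{2T}1_E(\mathbf x+s\mathbf e_i)\,ds\ge\frac\lambda2\Big\}.$$

Apply lemma 2, dilated by $2T$, in each plane parallel to the $(x_1,x_2)$-plane. Chebyshev's inequality and Fubini's theorem give

$$|E^*|\le(2/\lambda)^2(2T)^2C_*\log(2M)\,|E|,$$

which is the first bound in (2).

Let $\mathbf x\in G_\tau\setminus E^*$ and fix $i$. The ray given by lemma 1 meets $S$ in length at least $\lambda$. It meets $E$ in length less than $\lambda/2$, because $\mathbf x$ and $E$ lie in $B_T$. So it meets $S\setminus E$ in length at least $\lambda/2$, and

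$$V_i(\mathbf x)\le\frac{2T}{\tau\lambda}\int_{\mathbb R}(V_i1_{S\setminus E})(\mathbf x+s\mathbf e_i)\,ds .$$

The right-hand side is constant along lines parallel to $\mathbf e_i$, and each such line meets $G$ in length at most $2T$. Integrating over $\mathbf x$ gives

$$\int_{G_\tau\setminus E^*}V_i\le\frac{4T^2}{\tau\lambda}\int_{S\setminus E}V_i .$$

The same argument, in the direction $\mathbf e_1$, applies to the constant $\mathrm{Var}[b]$. Summing and using (1) proves the second bound. ∎

*Proof of theorem 2.* Choose $T$ with $S\cup G\subset B_T$, and $\tau\le T$ with $|G\setminus G_\tau|\le|G|/8$. Put $C_0=4T^2/(\tau\lambda)$ and $c_1=|G|/(8C_0|S|)$. Apply proposition 1 with $E=\{\mathbf x\in S:V(\mathbf x)\ge c_1\}$.

Suppose that $|E^*|\le|G|/8$. Then $V\ge1$ on a subset of $G_\tau\setminus E^*$ of volume at least $|G|/4$. By (2),

$$|G|/4\le C_0c_1|S|=|G|/8,$$

a contradiction. Hence $|E^*|>|G|/8$, and the first bound in (2) gives

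$$P(V\ge c_1)\ge p_0|E|\ge\frac{p_0\lambda^2|G|}{128\,C_*T^2\log(2M)} .$$

Taking $E=\emptyset$ instead gives $\int V\,dP\ge p_0\int_SV\ge3p_0|G|/(8C_0)$. Both claims follow with a small enough $c$. ∎

### B.4 Proof of Theorem 3

*Proof.* Dilate the coordinates so that the $\ell^\infty$ distance from $G$ to the support of $P$ exceeds 8. Let $T$ be the $\ell^\infty$ diameter of their union, and let $p_1$ bound the density. Cover $G$ by $J$ cubes of side 1 centred at points of $G$. The numbers $T$, $p_1$ and $J$ depend only on $P$ and $G$.

Translate the slab system of lemma 4.i to each of the $J$ centres. The resulting $J2^N$ slabs cover $G$. Consider a point in the support of $P$ that lies in a doubled slab, and let $(\mathbf t,y)$ be its coordinates relative to the corresponding centre. Since $|(\mathbf t,y)|_\infty>8$, property (a) forces $|\mathbf t|_\infty>1$. By (b), the union $U$ of all the doubled slabs satisfies

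$$P(U)\le Jp_1(2T)^{D-1}C_DT/n .$$

Write each slab as $\{|\ell|\le1\}$, with $\ell$ affine in the original coordinates. For $s>0$, the function $2\psi(s\ell)/\psi(s)$ is at least 2 on the slab. Outside the doubled slab it is at most $2\psi(2s)/\psi(s)$, which tends to 0 as $s\to\infty$.

Take $s$ large, and use lemma 3 to approximate each of these functions on $G\cup\operatorname{supp}P$ by the variance of a pair of neurons. Give the output bias and the output weights of any unused neurons mean zero and very small variance. By (1), we obtain a network of mean zero with $V\ge1$ on $G$ and $V\le\eta$ on $\operatorname{supp}P\setminus U$.

The construction needs $2J\cdot2^{4(D-1)n}$ neurons. For large $M$ we may therefore take $n$ proportional to $\log M$, which proves the bound. For the remaining values of $M$, give the output bias variance 1 and enlarge $C$ so that $C/\log(2M)\ge1$. ∎

The same argument with a single slab shows that two neurons suffice whenever $G$ lies in a slab, of any orientation, whose double misses the data.

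### B.5 Proof of Theorem 4

*Proof.* Choose $T$ with $S\cup G\subset B_T$, and let $\nu$ be half the volume of a ball of radius $\lambda$. Integrating in polar coordinates about $\mathbf x\in G$ shows that every half-space with $\mathbf x$ on its boundary contains a subset of $S$ of volume at least $\nu$.

Choose $\tau\le T$ so that the points of $S$ with $\min_d|x_d|<\tau$ have volume at most $\nu/4$. Put $\kappa=T/\tau$, $c_2=\nu/(8\kappa^2|S|)$ and $E=\{\mathbf x\in S:V(\mathbf x)\ge c_2\}$.

Suppose that $|E|\le\nu/4$. Then every $F$ with the half-space property satisfies

$$F(\mathbf x)\le\frac{2\kappa^2}{\nu}\int_{S\setminus E}F\qquad\text{for all }\mathbf x\in G .$$

This inequality is linear in $F$, so by Tonelli's theorem it also holds for the function $\tilde V$ of lemma 5. Thus, for all $\mathbf x\in G$,

$$V(\mathbf x)\le\frac{4\kappa^2}{\nu}\int_{S\setminus E}V\le\frac{4\kappa^2}{\nu}c_2|S|=\frac12 .$$

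This contradicts the hypothesis. Hence $P(V\ge c_2)\ge p_0|E|>p_0\nu/4$. ∎

## C Proof of Lemmas

### C.1 Proof of Lemma 1

*Proof.* We suppress the index $i$. The mean $\mu$ is constant on the line $\mathbf x+\mathbb R\mathbf e$. Since $\sigma$ is convex, it is non-decreasing along at least one of the two rays from $\mathbf x$. Let $\mathbf x'\in B_T$ lie on that ray. Only the first two coordinates change, and $|x_d'|\le T\le(T/\tau)|x_d|$ for $d=1,2$. Therefore

$$\sigma(\mathbf x)\le\sigma(\mathbf x')\le(T/\tau)\,\sigma(\mathbf x).$$

If $\sigma(\mathbf x)=0$, then $a(\mathbf x)$ and $a(\mathbf x')$ are the same constant and there is nothing to prove. Otherwise they are Gaussian with the same mean, and the density of $a(\mathbf x)$ is everywhere at most $\sigma(\mathbf x')/\sigma(\mathbf x)$ times that of $a(\mathbf x')$. Put $\bar f=\mathbb E[w\phi(a(\mathbf x'))]$. Since $w$ is independent of the pre-activations,

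$$V_i(\mathbf x)\le\mathbb E\big[(w\phi(a(\mathbf x))-\bar f)^2\big]\le\frac T\tau\,\mathbb E\big[(w\phi(a(\mathbf x'))-\bar f)^2\big]=\frac T\tau V_i(\mathbf x').\qquad∎$$

### C.2 Proof of Lemma 3

*Proof.* Let $H$ be the step function equal to $\phi(-\infty)$ on $(-\infty,0]$ and to $\phi(+\infty)$ on $(0,\infty)$. Let $\Delta\ne0$ be its jump. For a standard Gaussian $\xi$ we have $\mathrm{Var}[H(s+\xi)]=\Delta^2\psi(s)$.

The activation is bounded, and $\Pr(|\Lambda(s+\xi)|\le R)\le2R/\Lambda$ for all $s$ and all $R,\Lambda>0$. Hence $\phi(\Lambda(s+\xi))\to H(s+\xi)$ in $L^2$ as $\Lambda\to\infty$, uniformly in $s$.

Take two neurons with pre-activations $\Lambda(\ell(\mathbf x)+\xi_j)$, for independent standard Gaussians $\xi_1,\xi_2$, and with output weights $\pm\sqrt{A/2}/|\Delta|$. Their means cancel. For large $\Lambda$ their total variance is within $\eta/2$ of $A\psi(\ell(\mathbf x))$.

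Finally, give the input and output weights small positive variances, the same in both neurons. The means still cancel. Since $\phi$ is bounded and uniformly continuous, the change in the variance can be made less than $\eta/2$ on $K$. ∎

### C.3 Proof of Lemma 4

*Proof.* Define a path $\mathbf s_0,\dots,\mathbf s_N$ in $\mathbb R^{D-1}$ as follows. Start at the origin. For each of the $2(D-1)$ signed coordinate unit vectors in turn, walk out to that vector in $n$ equal steps and return in $n$ equal steps. Put

$$c_k(\mathbf t)=1+\mathbf s_k\cdot\mathbf t .$$

Then $c_0=c_N=1$ and $|c_{k+1}(\mathbf t)-c_k(\mathbf t)|\le|\mathbf t|_\infty/n$.

We will choose positive scales $b_0=1,b_1,\dots,b_N$ satisfying

$$b_{k+1}\le\tfrac34b_k\qquad\text{and}\qquad2^kb_k\le B:=e^{4(D-1)} .\tag{3}$$

Given these, put $q_k(\mathbf t)=b_kc_k(\mathbf t)$ and $\delta=b_N=q_N(\mathbf t)$. For $\omega\in\{-1,1\}^N$, take the slab

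$$\Big\{(\mathbf t,y):\ \Big|y-\sum_{k=1}^N\omega_kq_k(\mathbf t)\Big|\le\delta\Big\}.$$

We first show that any scales satisfying (3) give a slab system.

**Property (a).** If $|\mathbf t|_\infty\le1$ then $0\le c_k\le2$. So every point of a doubled slab has $|y|\le2\sum_{k\ge1}(3/4)^k+2\delta\le8$.

**Property (b).** Let $1\le|\mathbf t|_\infty\le T$. At one of the signed coordinate vectors we have $c_k(\mathbf t)=1-|\mathbf t|_\infty\le0$. The last of these vectors is visited at step $N-n$. Hence the first index $k_0$ with $c_{k_0}(\mathbf t)\le0$ satisfies $1\le k_0\le N-n$. By the bound on the increments,

$$|c_{k_0+j}(\mathbf t)|\le(j+1)T/n\qquad\text{for }0\le j\le N-k_0 .$$

Group the slabs according to $\omega_1,\dots,\omega_{k_0}$. The doubled sections in each group lie in one interval of half-length at most

$$b_{k_0}\frac Tn\sum_{j\ge1}(j+1)(3/4)^j+2b_N=15b_{k_0}\frac Tn+2b_N .$$

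There are $2^{k_0}$ groups. By (3), $2^{k_0}b_{k_0}\le B$ and $2^{k_0}b_N\le2^{-n}B\le B/n$. The total length is therefore at most $34BT/n=C_DT/n$.

**Part i.** Take $b_k=\big((1+1/n)/2\big)^k$, which satisfies (3) because $n\ge2$. Let $|\mathbf t|_\infty\le1/2$. Then $c_k\ge1/2$ for all $k$, so

$$c_k\le c_{k+1}+\frac1{2n}\le\Big(1+\frac1n\Big)c_{k+1}.$$

It follows that $0<q_k\le2q_{k+1}$. Also $2q_1\ge1/2$.

Given $|y|\le1/2$, set $r_0=y$ and $r_k=r_{k-1}-\omega_kq_k$, where $\omega_k$ is the sign of $r_{k-1}$ (taken as $+1$ at zero). If $|r_{k-1}|\le2q_k$ then $|r_k|\le q_k$, which is at most $2q_{k+1}$ when $k<N$. By induction $|r_N|\le q_N=\delta$. So $(\mathbf t,y)$ lies in the slab indexed by $\omega$.

**Part ii.** For $|\mathbf t|_\infty\le\theta$ all the $c_k(\mathbf t)$ are positive. Define

$$\rho_k=\max_{|\mathbf t|_\infty\le\theta}\frac{c_{k+1}(\mathbf t)}{c_k(\mathbf t)},\qquad b_{k+1}=\frac{b_k}{2\rho_k} .$$

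Taking $\mathbf t=\mathbf 0$ shows that $\rho_k\ge1$, so (3) holds.

For $|\mathbf t|_\infty\le\theta$ we have $q_{k+1}\le q_k/2$. Downward induction from $q_N=\delta$ gives $\sum_{j>k}q_j+\delta\le q_k$. If two strings first differ at index $k$, the centres of their sections are at distance at least

$$2q_k-2\sum_{j>k}q_j\ge2\delta .$$

The sections therefore have disjoint interiors, and their total length is $2^{N+1}b_N=2/\prod_k\rho_k$.

It remains to compute the product. For $0\le\alpha<\alpha'\le1$, the ratio $(1+\alpha's)/(1+\alpha s)$ is increasing in $s\in[-\theta,\theta]$. So an outward step from distance $\alpha$ to distance $\alpha'$ has $\rho_k=(1+\alpha'\theta)/(1+\alpha\theta)$. The corresponding return step has $\rho_k=(1-\alpha\theta)/(1-\alpha'\theta)$. Over one excursion these factors telescope to $(1+\theta)/(1-\theta)$. There are $2(D-1)$ excursions, which gives the stated value of $m$. ∎

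### C.4 Proof of Lemma 5

*Proof.* Constants have the half-space property, so by (1) it suffices to treat one neuron. Suppressing $i$,

$$V_i=\mathrm{Var}[w]\,\mathbb E[\phi(a)^2]+\mathbb E[w]^2\,\mathrm{Var}[\phi(a)] .$$

We use the fact that if $U$ is a convex function on $\mathbb R^D$, then $\{\mathbf x':U(\mathbf x')\ge U(\mathbf x)\}$ contains a closed half-space with $\mathbf x$ on its boundary. This follows from the subgradient inequality.

For the first term, write $\phi^2=\phi_+^2+\phi_-^2$, where $\phi_+=\max(\phi,0)$ is non-decreasing and $\phi_-=\max(-\phi,0)$ is non-increasing. For a standard Gaussian $\xi$,

$$\mathbb E[\phi(a)^2]\le\mathbb E\big[\phi_+(\mu+\sigma|\xi|)^2\big]+\mathbb E\big[\phi_-(\mu-\sigma|\xi|)^2\big]\le2\,\mathbb E[\phi(a)^2].$$

For fixed $\xi$, the two integrands are non-decreasing functions of the convex functions $\mu+\sigma|\xi|$ and $-\mu+\sigma|\xi|$ respectively. Both have the half-space property.

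For the second term, let $\xi_+\ge\xi_-$ be two independent standard Gaussians put in order, and let $\gamma=\xi_+-\xi_-$. Define

$$R(U,s)=\phi(U)-\phi(U-s),\qquad s\ge0 .$$

Since $\phi$ is convex and non-decreasing, $R$ is non-negative, non-decreasing in both arguments, and concave in $s$, with $R(U,0)=0$. We have

$$\mathrm{Var}[\phi(a)]=\tfrac12\,\mathbb E\big[R(\mu+\sigma\xi_+,\sigma\gamma)^2\big].$$

The pairs $(\xi_+,\gamma)$ and $(-\xi_-,\gamma)$ have the same law. Put $\zeta=\max(\xi_+,-\xi_-)$, which is non-negative. Then

$$\mathrm{Var}[\phi(a)]\le\tfrac12\,\mathbb E\big[R(\mu+\sigma\zeta,\sigma\gamma)^2\big]\le2\,\mathrm{Var}[\phi(a)] .$$

Fix $\zeta$ and $\gamma$. The function $U=\mu+\sigma\zeta$ is convex. If $\mathbf x\in B_T$ and $\min_d|x_d'|\ge\tau$, then $\sigma(\mathbf x')\ge(\tau/T)\sigma(\mathbf x)$. If also $U(\mathbf x')\ge U(\mathbf x)$, the properties of $R$ give

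$$R\big(U(\mathbf x'),\sigma(\mathbf x')\gamma\big)\ge\frac\tau T\,R\big(U(\mathbf x),\sigma(\mathbf x)\gamma\big).$$

So $R(U,\sigma\gamma)^2$ has the half-space property. Adding the middle expressions of the two sandwich inequalities, with their non-negative coefficients, defines $\tilde V$. ∎

## D Deep Networks and Correlated Weights

This appendix shows that either a second hidden layer or a correlated output layer removes the exponential cost. Both statements follow from standard constructions and are included for comparison. The first is a sigmoidal version of the idea in [11, appendix F].

**Proposition 2.** *Let $P$ and $G$ be as in theorem 3, and let $\phi$ be sigmoidal.*

*i. There is an integer $k$, depending only on $P$ and $G$, with the following property. For all $\varepsilon,\eta>0$, some network with hidden layers of widths $k$ and 2, and a factorised Gaussian distribution, has $V\ge1$ on $G$ and $P(V>\eta)\le\varepsilon$.*

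*ii. For every $M$ there is a single hidden layer network of width $M$, with a deterministic input layer and a Gaussian output layer whose covariance has rank at most one, such that $V\ge1$ on all but a fraction $O(1/M)$ of $G$ and $\int V\,dP=O(1/M)$.*

*Proof.* For part i, each point in the support of $P$ is strictly separated from $G$ by a hyperplane. By compactness there are affine functions $\ell_1,\dots,\ell_k$ with $\ell_j\le-1$ on $G$ and $\max_j\ell_j>0$ on the support. Take a deterministic first layer with outputs $\phi(\Lambda\ell_j)$, and consider the following affine function of these outputs:

$$A_\Lambda=\sum_{j=1}^k\frac{\phi(\Lambda\ell_j)-\phi(-\infty)}{\phi(+\infty)-\phi(-\infty)} .$$

As $\Lambda\to\infty$, $A_\Lambda$ tends to 0 uniformly on $G$. Since $P$ has a density, $A_\Lambda$ tends $P$-almost surely to a positive integer.

Choose $s$ with $8\psi(s/2)\le\eta/2$. Then choose $\Lambda$ so that $8\psi(sA_\Lambda)\ge3/2$ on $G$ and $P(A_\Lambda<1/2)\le\varepsilon$. The outputs of the first layer lie in a compact set, so lemma 3 provides two second-layer neurons whose variance approximates $8\psi(sA_\Lambda)$ as closely as we wish. Giving the remaining parameters small positive variances changes $V$ arbitrarily little on $G\cup\operatorname{supp}P$.

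For part ii, let $g$ be a smooth, compactly supported function equal to 2 on $G$ and to 0 on the support of $P$. Let $Q$ be uniform on $G$. Barron's theorem [1] states that a function whose Fourier transform has a finite first absolute moment can be approximated by a sigmoidal network of width $M$ with mean squared error $O(1/M)$, under any probability measure on a fixed ball. So there is a deterministic network $g_M$ with $\int(g-g_M)^2\,d(P+Q)=O(1/M)$.

Multiply all the output weights and the output bias of $g_M$ by one shared standard Gaussian. Then $V=g_M^2$, so $\int V\,dP=O(1/M)$. Markov's inequality gives $Q(V<1)=O(1/M)$. ∎
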